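# Query-Efficient Checkpointing of Quantum Processes Near a Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

One can try to model a long quantum process with short experiments, by relearning the state after each step and restarting from what was learned. We determine when this recursion can be made stable. We work in the query model: the $T$ steps are unknown channels on $n$ qubits, the model class is any set of $M$ density operators, and computation is not charged.

We first show that restarting from model states can require $2^{\Omega(\sqrt{T/s})}$ experiments of $s$ steps each. This holds for every loss and optimizer, even when the class contains the trajectory exactly. We then show that restarting from superpositions of model purifications needs only $\mathrm{poly}(n,T,\log M,1/\varepsilon)$ one-step experiments. The Bures error is at most $6\sum_k\delta_k+\varepsilon$, where $\delta_k$ is the distance from the $k$th true state to the class.

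With arbitrary restart states and query depth $s$, we obtain mean squared error $O(\delta_T^2+s^{-1}\sum_k\delta_k^2)+\varepsilon$ at time $T$. In the worst case this is optimal up to a constant factor, unless exponentially many queries are made. Consequently, if all states along a process from a given family can be learned to every inverse-polynomial accuracy with polynomially many queries, then this can also be done at query depth one.

# Chapter 1. Introduction

Following a quantum system through time is a basic use of a quantum computer, and the length of the evolution is limited by how long the device stays coherent. A classical simulation has no such limit, since it can save its state and resume. A quantum state can be saved classically only by learning it, which is feasible only for restricted classes of states.

Several variational algorithms exploit this possibility. They apply a short evolution to a parameterized state, fit new parameters to the result, and repeat [19, 4, 5]. Patel et al. [20] and Sbahi et al. [22] carried the idea over to mixed states and open dynamics, using quantum Hamiltonian-based models (QHBMs) [25]. Their quantum variational recursive time evolution ansatz (QVARTZ) aims to make the depth of each experiment independent of the elapsed time.

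For this to be useful, accuracy should follow from the assumption that the *true* states are close to the model class. Existing error bounds for variational evolution [27, 14] instead sum the residuals along the *computed* trajectory, and do not guarantee that these residuals stay small. The difficulty is that moving to the nearest model can double an error that is already present.

The a priori results known to us reflect this difficulty. Jozsa and Linden treat products of small blocks, and need a distance exponentially small in $T$ [17]. Lubich's quasi-optimality bound depends exponentially on a term involving the curvature of the model manifold [18]. The classical analysis of Boyen and Koller relies on mixing [7].

In this work, we resolve the query complexity of checkpointing up to polynomial factors, for arbitrary channels and arbitrary finite classes of mixed states.

**Contribution 1.** Restarting from model states, as QVARTZ does, saves at most a factor $O(\log^2Q)$ in depth with $Q$ experiments in the worst case, even with no model error (Theorem 4.1.1).

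**Contribution 2.** Restarting from a uniform superposition of polynomially many model purifications is stable at query depth one, with polynomially many queries (Theorem 3.2.1).

**Contribution 3.** Suppose all true states are within Bures distance $\delta$ of the class, and the last lies in it. With polynomially many queries at depth $s$, the optimal worst-case squared error at time $T$ has order $\min\{1,T\delta^2/s\}$ (Theorems 3.3.2 and 4.2.1).

**Contribution 4.** For learning a whole trajectory to every inverse-polynomial accuracy, query depth gives at most a polynomial saving in queries (Theorem 3.4.1). This contrasts with the exponential separations known for decision problems [9, 12].

Our algorithms may use exponential classical time. Except for the low-rank case of Theorem 3.2.1, they also use collective measurements whose gate complexity we do not bound.

The closest earlier idea is that of Bousquet, Kane and Moran [6]. They showed that a classical density estimate allowed to leave the class can be nearly as close to every hypothesis as the data distribution is. We use quantum versions of this property to stabilize a recursion.

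# Chapter 2. Background

## 2.1 Models and Distances

A *model class* is a known set $\mathcal C=\{z_1,\dots,z_M\}$ of $n$-qubit density operators, with $M\ge2$. A family with $d$ parameters of $b$ bits each has $\log_2M\le db$. Our guiding example is a family of QHBMs,

$$z_\Omega=\sum_xp_\theta(x)\,U_\phi|x\rangle\langle x|U_\phi^\dagger,\qquad\Omega=(\theta,\phi).\tag{2.1}$$

For a matrix $v$, let $|v\rangle=\sum_{x,y}v_{xy}|x\rangle|y\rangle$. Its first marginal is $vv^\dagger$. The *canonical purification* of a state $z$ is $|\sqrt z\rangle$. For a QHBM it equals $\sum_x\sqrt{p_\theta(x)}\,U_\phi|x\rangle\otimes\bar U_\phi|x\rangle$. It therefore has a small circuit when $U_\phi$ does and $p_\theta$ is, for example, an efficient autoregressive model.

We use the fidelity, the Bures distance and the Hellinger distance,

$$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad B^2=2-2F,\qquad h(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2.$$

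By Uhlmann's theorem, the metric $B$ is the least Euclidean distance between purifications [26]. For states,

$$B\le h\le\sqrt2B,\qquad B^2\le\|\rho-\sigma\|_1\le2B,\qquad B^2\le D(\sigma\|\rho),\tag{2.2}$$

where $D$ is the relative entropy. The first pair of inequalities follows from $F^2\le\operatorname{tr}\sqrt\rho\sqrt\sigma\le F$. Channels do not increase $h$, also on unnormalized positive operators [23].

## 2.2 Processes and Learners

A *process* is a sequence of unknown channels $\Phi_1,\dots,\Phi_T$ on $n$ qubits. Its *trajectory* is $\sigma_k=\Phi_k(\sigma_{k-1})$, with $\sigma_0=|0\rangle\langle0|^{\otimes n}$. An unknown initial state is covered by letting $\Phi_1$ prepare it. The *model errors* are

$$\delta_k=\min_iB(\sigma_k,z_i).\tag{2.3}$$

The learner does not know them. By (2.2), $\delta_k^2$ is at most $\min_iD(\sigma_k\|z_i)$, the optimum of the modular Hamiltonian learning objective of [20] on the true state.

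A *query* applies one chosen $\Phi_k$ to an $n$-qubit register, which may be entangled with the learner's memory. An *unrestricted learner* interleaves queries with arbitrary finite-dimensional quantum operations.

A *depth-$s$ learner* works in rounds and keeps only a classical record between rounds. In each round, the record determines a circuit made of arbitrary operations and at most $s$ layers of parallel queries. The circuit is run on a fixed input and then measured.

Every learner outputs classical descriptions of states $\tau_1,\dots,\tau_T$.

## 2.3 Threshold Search

We use two published results. An *effect* is an operator $0\le A\le\mathbb 1$.

**Threshold search** [3, Theorem 1.1]. Let $A_1,\dots,A_M$ be effects, let $t_i\in[0,1]$, and let $\eta,\beta\in(0,\frac12)$. There is a measurement on $O(\eta^{-2}(\log^2M+\log\frac1\beta)\log\frac1\beta)$ copies of $\rho$ that reports either "$\operatorname{tr}\rho A_j>t_j-\eta$" for a specific $j$, or "$\operatorname{tr}\rho A_i\le t_i$ for all $i$". The report is false with probability at most $\beta$.

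**Classical shadows** [16]. If $\operatorname{tr}A_i^2\le r$ for all $i$, then $O(r\eta^{-2}\log(M/\beta))$ single-copy random Clifford measurements estimate every $\operatorname{tr}\rho A_i$ to within $\eta$, with probability at least $1-\beta$.

# Chapter 3. Theory

## 3.1 Calibrated Mirror Descent

Let $\rho$ be the result of evolving the previous checkpoint. It may have no short description, so we cannot hope to learn it. Two observations show what to do instead.

**Idea 1.** The new checkpoint need not be close to $\rho$. It should only be no farther than $\rho$ from any model, since one of the models is near the truth.

**Idea 2.** The distance from a known state $\pi$ to a model is witnessed by an observable. If $\rho$ and $\pi$ agree on this observable, then $\rho$ is at least as far from that model as $\pi$ is.

The witnesses depend on $\pi$, so we need a state that passes its own tests, as in outcome indistinguishability [13]. The mirror descent used in shadow tomography [1, 3] provides one. Fix any rule that assigns effects $A_1(\pi),\dots,A_M(\pi)$ to each full-rank state $\pi$.

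**Algorithm 1** Calibrated Mirror Descent

1. Set $\pi=\mathbb 1/2^n$ and $J=\lceil2n/\eta^2\rceil$. Repeat steps 2 and 3 at most $J$ times, then return $\pi$.
2. Run threshold search on fresh copies of $\rho$, with thresholds $t_i=\operatorname{tr}\pi A_i(\pi)+\eta$, accuracy $\eta/2$ and failure probability $\beta/J$. Omit the indices with $t_i\ge1$. If no index is reported, return $\pi$.
3. If $j$ is reported, update $\pi$ to the state proportional to $\exp(\ln\pi+2\eta A_j(\pi))$.

**Lemma 3.1.1.** *Let $\eta,\beta\in(0,\frac12)$ and $L=\log(J/\beta)$. Algorithm 1 uses $O(n\eta^{-4}(\log^2M+L)L)$ copies of $\rho$. With probability at least $1-\beta$, its output satisfies*

$$\operatorname{tr}(\rho-\pi)A_i(\pi)\le\eta\quad\text{for all }i.\tag{3.1}$$

*Proof.* With probability at least $1-\beta$, all reports are correct, and we assume this. If no index is reported, then (3.1) holds, because the omitted indices satisfy it automatically.

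Otherwise $A=A_j(\pi)$ satisfies $\operatorname{tr}(\rho-\pi)A>\eta/2$. For the updated state $\pi'$, the Golden–Thompson inequality and Hoeffding's lemma give

$$D(\rho\|\pi')-D(\rho\|\pi)\le-2\eta\operatorname{tr}\rho A+\ln\operatorname{tr}\pi e^{2\eta A}\le-2\eta\operatorname{tr}(\rho-\pi)A+\frac{\eta^2}2<-\frac{\eta^2}2.$$

The relative entropy is nonnegative and starts at most $n\ln2$. There are thus at most $2n\ln2/\eta^2\le J-1$ updates, so the algorithm stops in step 2. □

The list of reported indices is a classical description of $\pi$ of polynomial length.

## 3.2 Superpositions of Models

The state $\pi$ may be hard to prepare. In this section it serves only as a classical intermediate. The checkpoints that we actually prepare have the form

$$v=\frac1K\sum_{j=1}^K\sqrt{z_{i_j}},\qquad\tau=\frac{v^2}{\|v\|_2^2}.\tag{3.2}$$

Suppose a circuit $V$ maps $|i\rangle|0\rangle$ to $|i\rangle|\sqrt{z_i}\rangle$, and let $K$ be a power of two. Then $\tau$ is prepared by a linear combination of unitaries [10]:

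1. Apply Hadamard gates to an index register holding $j$.
2. Look up $i_j$ in a table, run $V$, and undo the lookup.
3. Repeat the Hadamard gates and measure the index.

The outcome zero heralds the vector $|v\rangle$ and has probability $\|v\|_2^2$. Each attempt runs $V$ once. With ancillas and unrestricted connectivity, the lookup has depth $O(\log(K\log M))$. Failed attempts cost no queries.

We now define the witnesses. For a full-rank state $\pi$, put $\alpha=\sqrt\eta$, $y_i=\sqrt{z_i}$ and $u_i=\sqrt\pi+\alpha y_i$. Define

$$G_i=\int_0^\infty e^{-tu_i}y_ie^{-tu_i}\,dt,\qquad A_i(\pi)=2\alpha G_i.\tag{3.3}$$

Then $u_iG_i+G_iu_i=y_i$. Since $0\le\alpha y_i\le u_i$, we have $0\le A_i(\pi)\le\mathbb 1$.

**Algorithm 2** Checkpointing by Superposition

Set $v_0=\sqrt{\sigma_0}$ and $\tau_0=\sigma_0$. For $k=1,\dots,T$:

1. Run Algorithm 1 on $\rho=\Phi_k(\tau_{k-1})$ with the effects (3.3), and call the output $\pi$.
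2. Let $w$ be the Hilbert–Schmidt projection of $\|v_{k-1}\|_2\sqrt\pi$ onto the convex hull of $y_1,\dots,y_M$.
3. Choose $v_k$ of the form (3.2) with $\|v_k-w\|_2\le K^{-1/2}$, and let $\tau_k$ be the corresponding state.

Step 3 is possible by Maurey's argument [21]. Indeed, write $w=\sum_ic_iy_i$ with $c$ a probability vector, and draw $K$ indices independently from $c$. The average of the corresponding $y_i$ has mean squared distance at most $1/K$ from $w$.

**Theorem 3.2.1.** *Let $\varepsilon,\beta\in(0,\frac12)$, and fix a model class. There is a depth-one learner that makes $\mathrm{poly}(n,T,\log M,\frac1\varepsilon,\log\frac1\beta)$ queries and applies the process only to $\sigma_0$ and to states (3.2) with $K\le32T^2/\varepsilon^2$. For every process, with probability at least $1-\beta$,*

$$B(\tau_k,\sigma_k)\le b_k:=6\sum_{j\le k}\delta_j+\varepsilon\quad\text{for all }k,\tag{3.4}$$

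*and the herald for $\tau_k$ succeeds with probability at least $1-b_k$.*

*If every model has rank at most $r$, then single-copy random Clifford measurements suffice, with a number of queries that is also polynomial in $r$.*

*Proof.* Run Algorithm 2 with $\eta=(\varepsilon/6T)^4$, with $K$ the least power of two that is at least $(4T/\varepsilon)^2$, and with failure probability $\beta/T$ at each step. Each copy of $\rho$ costs one query, so the depth is one and Lemma 3.1.1 gives the query count. Assume that (3.1) holds at every step.

Fix a step $k$ and a model $i$, and drop the index $i$. For any Hermitian $x$, the equation $uG+Gu=y$ gives

$$\operatorname{tr}xy=\operatorname{tr}x^2G+\operatorname{tr}u^2G-\operatorname{tr}(x-u)^2G.\tag{3.5}$$

We apply this to $x=\sqrt\rho$ and to $x=\sqrt\pi$, and subtract. In the first case the last trace is nonnegative. In the second it equals $\alpha^2\operatorname{tr}y^2G$, which is at most $\alpha/2$. Hence

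$$\operatorname{tr}\sqrt\rho\,y-\operatorname{tr}\sqrt\pi\,y\le\operatorname{tr}(\rho-\pi)G+\frac\alpha2\le\frac\eta{2\alpha}+\frac\alpha2=\sqrt\eta.\tag{3.6}$$

Let $\lambda=\|v_{k-1}\|_2\in(0,1]$. Projection onto a convex set does not increase the distance to any point of that set. Since $\|\sqrt\pi\|_2=\|\sqrt\rho\|_2$, (3.6) yields

$$\|w-y\|_2^2\le\|\lambda\sqrt\pi-y\|_2^2\le\|\lambda\sqrt\rho-y\|_2^2+2\sqrt\eta.\tag{3.7}$$

Put $e_k=\|v_k-\sqrt{\sigma_k}\|_2$, so that $e_0=0$. Monotonicity of $h$ gives

$$\|\lambda\sqrt\rho-\sqrt{\sigma_k}\|_2=h\big(\Phi_k(v_{k-1}^2),\Phi_k(\sigma_{k-1})\big)\le e_{k-1}.$$

Now take the model that attains $\delta_k$. By (2.2), $\|y-\sqrt{\sigma_k}\|_2\le\sqrt2\delta_k$. The triangle inequality and (3.7) then give

$$e_k\le e_{k-1}+2\sqrt2\,\delta_k+\sqrt2\,\eta^{1/4}+K^{-1/2}\le e_{k-1}+3\delta_k+\frac\varepsilon{2T}.$$

Thus $e_k\le b_k/2$. Normalizing $v_k$ moves it by $1-\|v_k\|_2\le e_k$, so $h(\tau_k,\sigma_k)\le2e_k$. This proves (3.4). It also gives $\|v_k\|_2^2\ge1-2e_k\ge1-b_k$.

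Finally, $\operatorname{tr}A_i(\pi)=\operatorname{tr}u_i^{-1/2}(\alpha y_i)u_i^{-1/2}$. This is the trace of an effect with the same rank as $z_i$. If that rank is at most $r$, then $\operatorname{tr}A_i(\pi)^2\le r$. We may then replace threshold search by classical shadows with accuracy $\eta/4$, reporting any index whose estimate exceeds $\operatorname{tr}\pi A_i(\pi)+3\eta/4$. □

In the low-rank case, an experiment consists of one run of $V$, two lookups, one step of the process and one Clifford measurement. Its depth grows only logarithmically with $T$.

For models of high rank, collective measurements are unavoidable even when $T=1$. The states $(\mathbb 1+P)/2^n$, with $P$ a nonidentity Pauli operator, require exponentially many single-copy measurements [8].

## 3.3 Optimal Accumulation of Error

In (3.4) the distances $\delta_k$ add. We now make their squares add, which requires the gap between the truth and its nearest model to enter only at second order.

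We achieve this by truncating the variational formula for the fidelity due to Alberti [2]. Define

$$W_G(\rho,\sigma)=\operatorname{tr}\rho(\mathbb 1-G)+\operatorname{tr}\sigma(\mathbb 1-G^{-1}),\qquad\Delta(\rho,\sigma)=\max_{\frac12\le G\le2}W_G(\rho,\sigma).\tag{3.8}$$

**Lemma 3.3.1.** *The following hold for all states.*

*(a) $\Delta(\sigma,\sigma)=0$, and $\Delta(\Phi(\rho),\Phi(\sigma))\le\Delta(\rho,\sigma)$ for every channel $\Phi$.*

*(b) $B^2(\rho,\sigma)\le2\Delta(\rho,\sigma)$.*

*(c) If $G$ attains the maximum in $\Delta(\pi,z)$, then for every $\sigma$,*

$$\Delta(\pi,\sigma)\le W_G(\pi,\sigma)+8B^2(\sigma,z).\tag{3.9}$$

*Proof.* (a) The first claim follows from $G+G^{-1}\ge2$. The adjoint $\Phi^\dagger$ is unital and positive. It therefore preserves the constraint on $G$, and it satisfies $\Phi^\dagger(G^{-1})\ge\Phi^\dagger(G)^{-1}$ [11]. Hence $W_G(\Phi(\rho),\Phi(\sigma))\le W_{\Phi^\dagger(G)}(\rho,\sigma)$.

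(b) Some measurement preserves the fidelity of $\rho$ and $\sigma$ [15]. By (a), it suffices to show that for numbers $p,q\ge0$,

$$\max_{\frac12\le g\le2}\big[p(1-g)+q(1-g^{-1})\big]\ge\tfrac12(\sqrt p-\sqrt q)^2.$$

By symmetry, assume $p\ge q$ and $p>0$. If $p\le4q$, the choice $g=\sqrt{q/p}$ gives $(\sqrt p-\sqrt q)^2$. If $p>4q$, the choice $g=\frac12$ gives $p/2-q$. This is enough because $\sqrt{pq}\ge2q$.

(c) Let $G'$ be any feasible operator. Put $E=G'-G$ and $X=G^{-1}EG^{-1}$. Applying the resolvent identity twice gives

$$G'^{-1}=G^{-1}-X+G^{-1}EG'^{-1}EG^{-1}.\tag{3.10}$$

The feasible set is convex and $G$ is optimal for $(\pi,z)$. The derivative in the direction $E$ is therefore nonpositive:

$$-\operatorname{tr}\pi E+\operatorname{tr}zX\le0.\tag{3.11}$$

Choose purifications $\psi$ of $\sigma$ and $\zeta$ of $z$ such that $d=\psi-\zeta$ has norm $B(\sigma,z)$. Let $a=\|EG^{-1}\psi\|$. Using (3.10), (3.11) and $G'^{-1}\ge\frac12$, we find

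$$\begin{aligned}W_{G'}(\pi,\sigma)-W_G(\pi,\sigma)&\le\operatorname{tr}(\sigma-z)X-\tfrac12a^2\\&=2\operatorname{Re}\langle d|X|\psi\rangle-\langle d|X|d\rangle-\tfrac12a^2\\&\le2a\|G^{-1}d\|-\tfrac12a^2-\langle d|X|d\rangle\\&\le\langle d|(2G^{-2}-X)|d\rangle.\end{aligned}$$

Since $G'\ge\frac12$, we have $-X\le G^{-1}-\frac12G^{-2}$. Thus $2G^{-2}-X\le\frac32G^{-2}+G^{-1}\le8$. Maximizing over $G'$ proves (3.9). □

Part (c) says that a witness computed from a model remains nearly optimal for every nearby state, including states with no short description. It needs no assumption on ranks or spectra.

Below, $\tilde O$ hides powers of $\log(nT/\varepsilon)$.

**Theorem 3.3.2.** *Let $1\le s\le T$ and $\varepsilon\in(0,1)$, and fix a model class. There is a depth-$s$ learner that makes $\tilde O(s\,nT^5\varepsilon^{-4}\log^2M)$ queries and satisfies, for every process and every $k$,*

$$\mathbb E\,B^2(\tau_k,\sigma_k)\le16\,\delta_k^2+\frac{16}s\sum_{j<k}\delta_j^2+\varepsilon.\tag{3.12}$$

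*No bound is claimed on the circuit size of its checkpoints.*

*Proof.* For each $\pi$ and $i$, fix a maximizer $G_i(\pi)$ of $\Delta(\pi,z_i)$. Let $A_i(\pi)=G_i(\pi)/2$, which is an effect.

Suppose (3.1) holds. Then $W_{G_i}(\pi,\sigma)\le W_{G_i}(\rho,\sigma)+2\eta$ for all $i$ and all $\sigma$. By Lemma 3.3.1(c),

$$\Delta(\pi,\sigma)\le\Delta(\rho,\sigma)+8\min_iB^2(\sigma,z_i)+2\eta\quad\text{for every state }\sigma.\tag{3.13}$$

Choose a residue modulo $s$ uniformly at random. Let $S$ consist of $0$ and the positive times with this residue. Let $k^-$ be the largest element of $S$ below $k$, so that $k-k^-\le s$.

Set $\tau_0=\sigma_0$. For $k=1,\dots,T$, let $\tau_k$ be the output of Algorithm 1 on

$$\rho=\Phi_k\circ\dots\circ\Phi_{k^-+1}(\tau_{k^-}),$$

with $\eta=\varepsilon/8T$ and $\beta=\varepsilon/4T$. Each copy of $\rho$ costs at most $s$ sequential queries. This gives the stated depth and query count.

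If all $T$ calls succeed, then (3.13) and Lemma 3.3.1(a) give

$$\Delta(\tau_k,\sigma_k)\le\Delta(\tau_{k^-},\sigma_{k^-})+8\delta_k^2+2\eta.$$

Iterating and applying Lemma 3.3.1(b), we obtain

$$B^2(\tau_k,\sigma_k)\le16\delta_k^2+16\sum_{j\in S,\ 0<j<k}\delta_j^2+\frac\varepsilon2.$$

Each positive $j$ lies in $S$ with probability $1/s$. Failure has probability at most $\varepsilon/4$, and it adds at most $\varepsilon/2$ to the expectation because $B^2\le2$. □

## 3.4 Removing Depth from Any Learner

We can also dispense with the model class, because any successful learner implies that a small class exists.

**Theorem 3.4.1.** *Let $\mathcal F$ be any family of $T$-step processes on $n$ qubits, and let $\delta>0$. Suppose an unrestricted learner with $Q\ge1$ queries achieves $\mathbb E\,B^2(\tau_k,\sigma_k)\le\delta^2$ for all $k$ and all processes in $\mathcal F$. Then for every $\varepsilon\in(0,1)$, a depth-one learner with $\tilde O(n^3Q^2T^5\varepsilon^{-4})$ queries achieves*

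$$\mathbb E\,B^2(\tau_k,\sigma_k)\le256\,T\delta^2+\varepsilon$$

*for all $k$ and all processes in $\mathcal F$.*

*Proof.* Fix $k$. Among the states $\sigma_k$ arising in $\mathcal F$, choose a maximal set with pairwise distances greater than $4\delta$. It is finite by compactness. Let $M_k$ be its size, and choose one process for each member.

Run the given learner on a uniformly random one of these processes. By Markov's inequality, $B(\tau_k,\sigma_k)\le2\delta$ with probability at least $\frac34$, and in that case $\tau_k$ identifies the process. Fano's inequality and Lemma A.1.1 give $\frac34\log_2M_k-1\le2nQ$. Hence $\log_2M_k\le4nQ$.

The union of these $T$ sets is a model class with $\log_2M\le4nQ+\log_2T$. By maximality, $\delta_k\le4\delta$ throughout $\mathcal F$. Now apply Theorem 3.3.2 with $s=1$. □

For a sequence of families with $T=\mathrm{poly}(n)$, this proof shows that the following are equivalent:

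1. The trajectories can be learned to every accuracy $\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ unrestricted queries.
2. For every $\varepsilon$, the states on the trajectories have an $\varepsilon$-net of cardinality $\exp\mathrm{poly}(n,1/\varepsilon)$.
3. The trajectories can be learned to every accuracy $\varepsilon$ with $\mathrm{poly}(n,1/\varepsilon)$ queries at depth one.

# Chapter 4. Hard Instances

## 4.1 Restarting from Model States

We first show that QVARTZ cannot be made stable in general by changing its loss or its optimizer.

In a *restart experiment of length $s$*, the learner chooses a QHBM (2.1) from the class, or $\sigma_0$, together with a block of at most $s$ consecutive steps. It receives a latent sample $x\sim p_\theta$ and the image of $U_\phi|x\rangle$ under that block. The learner may choose experiments adaptively, store all outputs, and measure them jointly. This access includes mixtures of models.

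**Theorem 4.1.1.** *Let $m,s\ge1$ and $T=s\,m(m+1)$. There is a class of $2^mm(m+1)$ full-rank QHBMs on $O(m)$ qubits, whose energy functions and unitaries have size $\mathrm{poly}(m)$, with the following property. For every learner that makes $Q$ restart experiments of length $s$, some process has $\delta_1=\dots=\delta_T=0$ and*

$$\mathbb E\,\tfrac12\|\tau_T-\sigma_T\|_1\ge1-(2Q+2)2^{-m}.\tag{4.1}$$

*Proof.* The process hides a uniformly random string $a\in\{0,1\}^m$. A *guard* component holds $a$. A *carrier* component of equal weight acquires $a$ one bit at a time and then joins the guard, doubling its weight. A wrong guard is used to mask what the carrier acquires. We first construct singular models, and restore full rank at the end.

*The models.* The system has a clock register and a data register. The basis of the data register includes $\bot$, guards $(\mathsf G,u)$ with $u\in\{0,1\}^m$, and carriers $(\mathsf C,u)$ with $u$ a string of length at most $m$. We take $m+2\le n=O(m)$.

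The clock value $0$ belongs to $\sigma_0$. The values $\ell=1,\dots,L$, with $L=m(m+1)$, list the pairs $(r,j)$ with $1\le r\le m$ and $0\le j\le m$ in lexicographic order. Put $\gamma_r=2^{r-m-1}$. Writing $[\cdot]$ for a basis projector and $a_{\le j}$ for a prefix of $a$, define

$$z_{\ell,a}=[\ell]\otimes\big(\gamma_r[\mathsf G,a]+\gamma_r[\mathsf C,a_{\le j}]+(1-2\gamma_r)[\bot]\big).\tag{4.2}$$

The guard and the carrier have equal weights. We may therefore take $U_\phi$ to be the Hadamard transform on these two basis vectors and the identity elsewhere.

*The process.* Each channel $\Psi_\ell$ first measures in the computational basis. The channel $\Psi_1$ then prepares $z_{1,a}$. For $\ell=(r,j)>1$, if the clock reads $\ell-1$, then $\Psi_\ell$ advances it and acts on the data as follows.

- If $j\ge1$, it fixes $\bot$ and $(\mathsf G,a)$. It appends $a_j$ to any carrier of length $j-1$. It sends each $(\mathsf G,u)$ with $u\ne a$ to the carrier formed by $u_{\le j-1}$ followed by $1-a_j$.
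- If $j=0$, it fixes all guards and turns each carrier of length $m$ into the guard with the same string. It sends $\bot$ to the empty carrier with probability $\gamma_r/(1-\gamma_r)$, and otherwise fixes it.

All other inputs go to one fixed state. Direct substitution gives $\Psi_\ell(z_{\ell-1,a})=z_{\ell,a}$.

The process applies $\Psi_\ell$ at time $s(\ell-1)+1$ and the identity at all other times. Its trajectory lies in the class, and an experiment contains at most one $\Psi_\ell$.

*Indistinguishability.* Only two kinds of experiment can depend on $a$.

The first kind contains $\Psi_1$. Replacing the guard in its output by $\bot$ removes the dependence on $a$ and changes the output by $2^{-m}$ in trace distance.

The second kind applies $\Psi_\ell$ with $j\ge1$ to a model $z_{\ell-1,u}$. Suppose $u\ne a$. The data state $\bot$ is fixed. Each of the two Hadamard eigenvectors becomes the equal mixture of the carriers $u_{\le j-1}0$ and $u_{\le j-1}1$. This answer does not depend on $a$, even jointly with the latent sample.

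Consider an ideal run in which the learner always receives these $a$-independent answers. In that run, each experiment has $u=a$ with probability at most $2^{-m}$. Replacing real answers by ideal ones in temporal order shows that the two runs differ by at most $Q2^{-m}$ in total variation, averaged over $a$.

The supports $P_a$ of the final states $z_{L,a}$ are mutually orthogonal, since $\gamma_m=\frac12$. In the ideal run, therefore, $\mathbb E\operatorname{tr}P_a\tau_T\le2^{-m}$.

*Full rank.* Let $\iota=\mathbb 1/2^n$, $\kappa_0=0$, and $\kappa_\ell=2^{-n(L+2-\ell)}$ for $\ell\ge1$. Replace each model by $(1-\kappa_\ell)z_{\ell,a}+\kappa_\ell\iota$, keeping the same $U_\phi$. With $c_\ell=(1-\kappa_\ell)/(1-\kappa_{\ell-1})$, replace $\Psi_\ell$ by

$$X\mapsto c_\ell\Psi_\ell(X)+(\operatorname{tr}X)\big(\kappa_\ell\iota-c_\ell\kappa_{\ell-1}\Psi_\ell(\iota)\big).$$

The operator in parentheses is positive, because $\kappa_\ell\iota\ge\kappa_{\ell-1}\mathbb 1$. Its trace is $1-c_\ell\le\kappa_\ell$. So this map is a channel, and it carries each new model on the trajectory exactly to the next.

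Each experiment changes by at most $2\kappa_L\le2^{-m}$. Hence $\mathbb E\operatorname{tr}P_a\tau_T\le(2Q+1)2^{-m}$, while $\operatorname{tr}P_a\sigma_T\ge1-2^{-m}$. This proves (4.1) on average over $a$, and hence for some $a$. □

Expected trace distance $\frac12$ thus requires $Q=2^{\Omega(\sqrt{T/s})}$, that is, $s=\Omega(T/\log^2Q)$. Theorem 3.2.1 learns the same processes at depth one with $\mathrm{poly}(T)$ queries.

The two schemes differ by very little. If the herald in Section 3.2 is ignored, the system is simply in the mixture $\frac1K\sum_jz_{i_j}$ of model states. Theorem 4.1.1 shows that knowing which model and which latent sample were used cannot substitute for this one bit.

## 4.2 The Cost of Model Error

We next show that the term $s^{-1}\sum_j\delta_j^2$ in (3.12) is necessary for all depth-$s$ learners. The hard part of the process runs in a branch of small weight, a device used by Van den Nest for a different purpose [24].

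**Theorem 4.2.1.** *Let $n\ge3$, $s\ge1$ and $\delta\in(0,1]$, and let $T$ be a positive multiple of $s+1$. There is a class of at most $T+2$ states with the following property. For every depth-$s$ learner with $Q\ge1$ queries, some process has $\delta_k\le\delta$ for all $k$, $\delta_T=0$, and*

$$\mathbb E\,B^2(\tau_T,\sigma_T)\ge\frac1{16}\min\Big\{1,\frac{T\delta^2}s\Big\}-\frac{20\,snQ^2}{2^n}.\tag{4.3}$$

*Proof.* Split the Hilbert space into three basis vectors $\bot,\mathsf 0,\mathsf 1$ and a *token space* of dimension $N=2^n-3\ge2^{n-1}$. Let $\sigma_0=[\bot]$.

Draw independent Haar-random unit vectors $\psi_1,\dots,\psi_s$ in the token space, and a uniform $b\in\{\mathsf 0,\mathsf 1\}$. Put $\psi_{s+1}=|b\rangle$ and $\gamma=\delta^2/2$.

Let $\mathcal E^\circ$ be the channel that measures which of the four subspaces the input lies in, keeps $\bot,\mathsf 0,\mathsf 1$, and replaces any token by $\bot$. We modify it in two ways.

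- $\mathcal E_1$ sends the input $\bot$ to $\psi_1$ with probability $\gamma$, and otherwise acts as $\mathcal E^\circ$.
- For $2\le j\le s+1$, $\mathcal E_j$ tests a token with the projector onto $\psi_{j-1}$. It outputs $\psi_j$ if the test passes, and otherwise acts as $\mathcal E^\circ$.

The process repeats $\mathcal E_1,\dots,\mathcal E_{s+1}$ for $R=T/(s+1)$ periods. After $r$ periods its state is

$$q_r[\bot]+(1-q_r)[b],\qquad q_r=(1-\gamma)^r.$$

These states, for $0\le r\le R$ and both values of $b$, form the class. Every intermediate state is within $2\gamma$ of one of them in trace norm. By (2.2), $\delta_k\le\delta$.

Call a query to $\mathcal E_j$ *premature* if it lies in a layer $\ell<j$ of its round. In the *ideal run*, every premature query is answered by $\mathcal E^\circ$. All queries to $\mathcal E_{s+1}$ are premature, so the ideal output is independent of $b$.

The two possible final states have $B^2=2(1-q_R)$. By the triangle inequality, the ideal run therefore has

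$$\mathbb E\,B^2(\tau_T,\sigma_T)\ge\frac{1-q_R}2\ge\frac14\min\{1,\gamma R\}\ge\frac1{16}\min\Big\{1,\frac{T\delta^2}s\Big\}.\tag{4.4}$$

To compare the two runs, we replace the queries by their ideal versions one at a time, in temporal order. Let $c$ be the record at the start of the round that contains query $t$ in the ideal run. Let $\omega_{t,j}$ be the reduced input state of this query if it is a premature query to $\mathcal E_j$, and zero otherwise.

The channels $\mathcal E_j$ and $\mathcal E^\circ$ differ only when the test passes. So, on average, replacing query $t$ changes the output distribution by at most

$$\sum_{j=2}^{s+1}\mathbb E\,\langle\psi_{j-1}|\omega_{t,j}|\psi_{j-1}\rangle$$

in total variation.

Fix $j$, and condition on all the random vectors except $\psi_{j-1}$. If query $t$ is a premature query to $\mathcal E_j$, then the earlier layers of its round have numbers at most $j-2$. In the ideal run, these layers involve only $\psi_1,\dots,\psi_{j-2}$. Other queries in the same layer do not affect the reduced input. Hence $\omega_{t,j}$ depends on $\psi_{j-1}$ only through the classical record $c$.

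Lemmas A.1.1 and A.1.2 now give

$$\mathbb E\,\langle\psi_{j-1}|\omega_{t,j}|\psi_{j-1}\rangle\le\frac{2(2nQ+1)\ln2}N\le\frac{10\,nQ}{2^n}.$$

Summing over $t$ and $j$, the two runs differ by at most $10snQ^22^{-n}$. Since $0\le B^2\le2$, (4.4) implies (4.3) on average, and hence for some process. □

This family also shows that the factor $T$ in Theorem 3.4.1 cannot be removed. Take $s=1$. An unrestricted learner finds $b$, except with probability $\gamma$, by running one period $O(\gamma^{-1}\log(1/\gamma))$ times. It then has mean squared error $O(\delta^2)$ at every time. A depth-one learner with polynomially many queries has error $\Omega(\min\{1,T\delta^2\})$, for inverse-polynomial $\delta$ and large $n$.

Two questions remain open. We do not know whether the optimal bound (3.12) can be attained with checkpoints as simple as (3.2). We also do not know for which classes of high-rank QHBMs the measurements and the classical search can be made efficient.

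# Appendix

## A.1 Information in a Classical Record

We include proofs of the two standard estimates used above. Mutual information is measured in nats.

**Lemma A.1.1.** *Suppose an algorithm makes at most $Q$ queries to $n$-qubit channels that depend on a random variable $\Theta$, and has no other access to $\Theta$. Then its classical output $c$ satisfies $I(\Theta:c)\le2nQ\ln2$.*

*Proof.* Let $A$ be the queried register, and let $R$ be the rest of the memory, including the choice of channel. For each value of $\Theta$, the query leaves the marginal on $R$ unchanged. Let $A'$ be the output register. Quantum conditional entropies of $n$ qubits lie in $[-n\ln2,n\ln2]$, so

$$I(\Theta:RA')\le I(\Theta:R)+2n\ln2\le I(\Theta:RA)+2n\ln2.$$

The information starts at zero, and the algorithm's own operations cannot increase it. □

**Lemma A.1.2.** *Let $\psi$ be Haar-random in an $N$-dimensional subspace, and let $c$ be a classical random variable. Let $\omega_c\ge0$ be operators with $\operatorname{tr}\omega_c\le1$. Then*

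$$\mathbb E\,\langle\psi|\omega_c|\psi\rangle\le\frac2N\big(I(\psi:c)+\ln2\big).$$

*Proof.* For a fixed unit vector $\varphi$, the Haar moments satisfy

$$\mathbb E\,|\langle\varphi|\psi\rangle|^{2j}\le\binom{N+j-1}j^{-1}\le\frac{j!}{N^j}.$$

Summing the exponential series gives $\mathbb E\exp(\frac N2|\langle\varphi|\psi\rangle|^2)\le2$. By convexity, the same bound holds with $\langle\psi|\omega|\psi\rangle$ in place of $|\langle\varphi|\psi\rangle|^2$, for any fixed $\omega\ge0$ of trace at most one.

Now apply the Donsker–Varadhan inequality to the joint law of $(\psi,c)$ and the product of its marginals. This gives $\frac N2\,\mathbb E\langle\psi|\omega_c|\psi\rangle\le I(\psi:c)+\ln2$. □
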